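# How far the Gaussian kernel sees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karvonen and Oates showed that the conditional variance of the Gaussian kernel can vanish factorially fast far from the data, and argued that shrinking the lengthscale cannot prevent this. We prove lower bounds that show how far their estimates can be improved. On the real line, for any $n$ input points, any lengthscale $\ell$ and any prediction point, a free boundary problem in the complex plane determines the variance to within a factor $\mathrm e(n+1)$. Each input point emits fluid of area $\pi\ell^2$, and the variance is small only in or near the resulting droplet. For equispaced points on $[-1,1]$ with $n\ell^2\to\kappa$, the variance tends to zero if $|x|<\frac\kappa2\operatorname{arcosh}(\mathrm e^{2/\kappa})$ and to one beyond this horizon. A shrinking lengthscale therefore can confine the decay of the variance. In every dimension we also bound the variance from below by an explicit function of the distances to the data. On the line this bound is matched from above after a change of lengthscale by any factor exceeding $\sqrt{2\pi}$, and this constant is optimal.

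## 1 Introduction

A Gaussian process model reports what it has not learned through its conditional variance. For the *Gaussian kernel*

$$k(x,y)=\exp\bigg(-\frac{\|x-y\|^2}{2\ell^2}\bigg),\qquad x,y\in\mathbb R^d,$$

this variance can be tiny where there are no data. Karvonen and Oates (2026, Theorem 3.1) proved that, after exact observations at any $n$ points $X_n\subset[a,b]$,

$$\sup_{x\in[a,b]}\mathbb V_\ell(x\mid X_n)\le 2\bigg(\frac{\sqrt2\,(b-a)}{\ell}\bigg)^{2n}\frac1{n!}.\tag{1.1}$$

They deduced a similar bound for Cartesian grids and a lower bound on the condition number of the kernel matrix. Since (1.1) does not depend on where the data lie, they also concluded that no choice of lengthscale can make the variance vanish near the data without making it vanish on the whole domain.

An upper bound cannot settle this question. We determine how small the variance really is, and where, uniformly in the design and the lengthscale.

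### 1.1 Contributions

**Result 1: The variance for every design on the line.** To a design and a lengthscale we attach a bounded open set $\Omega_\ell\subset\mathbb C$ of area $\pi n\ell^2$, the *droplet*, and a function $u_\ell$ that is positive on the droplet and zero elsewhere. Theorem 3.1 states that

$$\frac{\mathrm e^{-u_\ell(x)}}{\mathrm e(n+1)}\le\mathbb V_\ell(x\mid X_n)\le \mathrm e^{-u_\ell(x)}.$$

There is no assumption on $n$, $\ell$, $x$ or the spacing of the points. The right-hand side is thus the limit, up to a factor linear in $n$, of all possible improvements of (1.1). The same theorem gives the variance on Cartesian grids and the condition number of every univariate Gaussian kernel matrix up to polynomial factors.

**Result 2: A sharp horizon.** The critical scale is $\ell\asymp n^{-1/2}$. On this scale the variance tends exponentially fast to zero inside a limiting droplet and to its prior value outside (Theorem 3.3). We compute the droplet in closed form for equispaced points (Corollary 3.5). This disproves the conclusion about lengthscales mentioned above.

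**Result 3: Lower bounds in every dimension.** Let $r_j$ be the distance from $x$ to its $j$th nearest input point. Theorem 4.1 bounds the variance from below in terms of these distances, with an optimal constant. On the line it shows that the relevant distance from $x$ to the data is $\min_j r_j/\sqrt j$. Theorem 4.3 extends the obstacle problem of Result 1 to arbitrary designs in $\mathbb R^d$. The extension loses a factor $d$ in the exponent, and an example shows that this loss is unavoidable.

### 1.2 Variance bounds and droplets in the literature

For a fixed lengthscale and a bounded interval the factorial rate is well understood. Yarotsky (2013, Theorem 2) gave two-sided pointwise bounds that differ by a factor exponential in $n$. Karvonen and Suzuki (2022) found the minimax variance up to a sub-exponential factor. In the pointwise version used by Pramanick and Karvonen (2026, Theorem 2.5), the gap between the two sides grows at least like $16^n$, and the lower constant contains the factor $\exp(-1/(16\ell^4))$. The determinant bounds of Floater (2026), as used in the same article, differ by $\exp(\sum_i(x_i-\bar x)^2/\ell^2)$. None of these results identifies the exponential rate when $\ell\asymp n^{-1/2}$. Exact formulae exist for equispaced points (Loh and Lam, 2000), and Schaback (1995) gave general lower bounds in terms of the separation distance. Our no-empty-ball terminology follows Vazquez and Bect (2010).

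Droplets are the quadrature domains of Sakai (1982). That holomorphic functions with many prescribed zeros are small on a region described by an obstacle problem is a known principle in Bergman kernel asymptotics and in the physics of the Laughlin state. See Hedenmalm and Makarov (2004), Berman (2009), Lieb et al. (2019) and, closest to us, Hedenmalm and Wennman (2020). The last authors obtain full asymptotic expansions when the region is fixed and has a regular boundary. What we add is a non-asymptotic estimate that is uniform over all designs, including those whose droplets have cusps or many components, and its consequences for Gaussian processes.

Our proofs borrow several ideas. Lemma 6.1 is a form of the sharp Ohsawa–Takegoshi theorem (Błocki, 2013; Guan and Zhou, 2015), derived in the manner of Berndtsson and Lempert (2016). The constant $2\pi$ in Theorem 4.1 is the order-two constant in Paley's problem (Govorov, 1969). Khabibullin (1992) used it, by duality, to bound the asymptotic growth of univariate entire functions with prescribed zeros, and Theorem 4.1 is a finite, multivariate, Hilbert space counterpart. Theorem 4.3 forces zeros with a singular weight, as in Bombieri (1970). The example that shows its sharpness plays the same role for polynomial ideals in Bocci and Harbourne (2010).

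### 1.3 What does this mean in practice?

Two rules of thumb follow for exact univariate data in exact arithmetic. A tight cluster of $n$ points removes almost all uncertainty up to distance $\ell\sqrt n$. A long equispaced record with spacing $h\ll\ell$ does so up to distance $(\log 2)\,\ell^2/h$ past its last point. Beyond these distances the model reverts to its prior variance. Both horizons can be many lengthscales away, so the warning of Karvonen and Oates remains relevant, but it has a finite and computable range.

## 2 Gaussian processes and droplets

### 2.1 The conditional variance

A *design* is a set $X_n=\{x_1,\dots,x_n\}\subset\mathbb R^d$ of $n\ge1$ distinct points. Write $\mathsf K_n=(k(x_i,x_j))_{i,j=1}^n$ and $\mathsf k_n(x)=(k(x,x_i))_{i=1}^n$. Given exact observations on $X_n$, a Gaussian process with covariance $k$ has conditional variance

$$\mathbb V_\ell(x\mid X_n)=1-\mathsf k_n(x)^\top\mathsf K_n^{-1}\mathsf k_n(x).$$

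Adding a noise term $\sigma^2\mathsf I_n$ to $\mathsf K_n$ can only increase this quantity. All our lower bounds on the variance therefore hold for regression as well.

### 2.2 Droplets

Let $A$ denote area measure on $\mathbb C$. Let $\mu$ be a non-zero finite positive measure with compact support in $\mathbb R$ and total mass $|\mu|$. We use the following existence theorem for the partial balayage of a singular measure (Sakai, 1982; Gustafsson and Sakai, 1994, Section 2).

**Proposition 2.1.** *There is a unique bounded open set $\Omega_\mu\subset\mathbb C$ such that*

$$U_\mu(z)=\frac1\pi\int_{\Omega_\mu}\log|z-w|^2\,\mathrm dA(w)-\int\log|z-w|^2\,\mathrm d\mu(w)\tag{2.1}$$

*is positive (possibly infinite) on $\Omega_\mu$ and zero on $\mathbb C\setminus\Omega_\mu$.*

Thus $U_\mu$ solves the obstacle problem $\Delta U=4\cdot\mathbf 1_{\{U>0\}}-4\pi\mu$, $U\ge0$, and $A(\Omega_\mu)=\pi|\mu|$. One may picture fluid injected into a thin layer at the support of $\mu$ and spreading until its density is one. For a point mass $M\delta_0$ the droplet is the disc $|z|^2<M$, on which

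$$U_{M\delta_0}(z)=|z|^2-M-M\log(|z|^2/M).\tag{2.2}$$

For a design on the line and a lengthscale $\ell$ we set

$$\mu=\ell^2\sum_{i=1}^n\delta_{x_i},\qquad \Omega_\ell=\Omega_\mu,\qquad u_\ell=U_\mu/\ell^2.\tag{2.3}$$

## 3 How far the Gaussian kernel sees

### 3.1 The variance for an arbitrary design

**Theorem 3.1 (Variance for $d=1$).** *For every design $X_n\subset\mathbb R$, every $\ell>0$ and every $x\in\mathbb R$,*

$$\frac{\mathrm e^{-u_\ell(x)}}{\mathrm e(n+1)}\le\mathbb V_\ell(x\mid X_n)\le \mathrm e^{-u_\ell(x)}.\tag{3.1}$$

*If moreover $\operatorname{dist}(x,\Omega_\ell)\ge\rho\ell$ for some $\rho>1$, then*

$$\mathbb V_\ell(x\mid X_n)\ge1-\frac{\mathrm e^{-\rho^2}}{\rho^2-1}.\tag{3.2}$$

*Proof.* See Section 6.2. The upper bound follows from the maximum principle. For the lower bounds we use the droplet to build an entire function of small norm that vanishes on $X_n$. ∎

**Remark 3.2.** A polynomial factor in (3.1) is necessary. Let the input points coalesce at the origin and let $s=x^2/\ell^2\in(0,n)$. By taking divided differences, the span of the functions $g_{x_i}$ of Section 6.1 converges to the polynomials of degree less than $n$. Together with (2.2) and Lemma 6.3 this gives

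$$\mathbb V_\ell(x\mid X_n)\to \mathrm e^{-s}\sum_{j\ge n}\frac{s^j}{j!}\qquad\text{and}\qquad \mathrm e^{-u_\ell(x)}\to \mathrm e^{-s}\Big(\frac{\mathrm es}{n}\Big)^n .$$

In this limit the upper bound in (3.1) is Chernoff's inequality. As $s\to0$, the ratio of the two limits tends to $n^n\mathrm e^{-n}/n!\sim(2\pi n)^{-1/2}$. We do not know whether $n+1$ in (3.1) can be replaced by a multiple of $\sqrt n$.

### 3.2 The horizon

The designs in the next theorem need not be nested.

**Theorem 3.3 (Limit shape).** *Let $E\subset\mathbb R$ be compact and let $X_n\subset E$ be designs. Suppose that $\ell_n^2\sum_{y\in X_n}\delta_y$ converges weakly to a non-zero finite measure $\mu$.*

1. *If $x\in\mathbb R\setminus E$, then $\ell_n^2\log\mathbb V_{\ell_n}(x\mid X_n)\to-U_\mu(x)$.*
2. *If $K\subset\Omega_\mu\cap\mathbb R$ is compact, then $\sup_{x\in K}\mathbb V_{\ell_n}(x\mid X_n)\le \mathrm e^{-cn}$ for some $c>0$ and all large $n$.*
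3. *If $x\in\mathbb R\setminus(E\cup\overline{\Omega_\mu})$, then $\mathbb V_{\ell_n}(x\mid X_n)\ge1-\mathrm e^{-cn}$ for some $c>0$ and all large $n$.*

*Proof.* See Section 6.2. ∎

For a fixed lengthscale, (1.1) applied on a growing interval shows that the variance vanishes up to distance about $\ell\sqrt{n/(2\mathrm e)}$ from a bounded set of data. The true distance is $\ell\sqrt n$.

**Corollary 3.4 (Fixed lengthscale).** *Fix $\ell>0$ and let $X_n\subset[a,b]$ be any designs. If $0<|\xi|<1$, then*

$$\frac1n\log\mathbb V_\ell(\xi\ell\sqrt n\mid X_n)\to1-\xi^2+\log\xi^2<0 .$$

*If $|\xi|>1$, then $\mathbb V_\ell(\xi\ell\sqrt n\mid X_n)\to1$.*

*Proof.* Divide all lengths by $\sqrt n$. Apply Theorem 3.3 and (2.2) with $\mu=\ell^2\delta_0$ and $E$ a small interval around the origin. ∎

**Corollary 3.5 (Equispaced points).** *Let $X_n$ consist of $n$ equispaced points on $[-1,1]$ and let $n\ell_n^2\to\kappa\in(0,\infty)$. The limiting droplet is*

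$$\Omega=\Big\{x+\mathrm iy:\ |y|<\frac{\pi\kappa}4,\ \ \cosh\frac{2x}\kappa<\mathrm e^{2/\kappa}\cos\frac{2y}\kappa\Big\}.\tag{3.3}$$

*Set $R(\kappa)=\frac\kappa2\operatorname{arcosh}(\mathrm e^{2/\kappa})$. The variance at $x$ tends exponentially fast to zero if $|x|<R(\kappa)$ and to one if $|x|>R(\kappa)$. For $1<|x|<R(\kappa)$,*

$$\frac1n\log\mathbb V_{\ell_n}(x\mid X_n)\to-\int_{|x|}^{R(\kappa)}\bigg(\log\frac{\sinh((y+1)/\kappa)}{\sinh((y-1)/\kappa)}-\frac{2y}\kappa\bigg)\mathrm dy.\tag{3.4}$$

*Proof.* See Section 6.2. ∎

For example, $R(0.1)\approx1.03$, $R(1)\approx1.34$ and $R(10)\approx3.27$. As $\kappa\to0$ we have $R(\kappa)-1\sim\frac\kappa2\log2$, which is the second rule of Section 1.3.

### 3.3 Grids and condition numbers

The other two estimates of Karvonen and Oates that rest on (1.1) also have two-sided versions.

**Corollary 3.6 (Cartesian grids).** *Let $X_n=X_1'\times\dots\times X_d'$, where each $X_j'$ has $m$ points and gives rise to the function $u_{\ell,j}$ by (2.3). For $x=(x^{(1)},\dots,x^{(d)})$ put $u(x)=\min_ju_{\ell,j}(x^{(j)})$. Then*

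$$\frac{\mathrm e^{-u(x)}}{\mathrm e(m+1)}\le\mathbb V_\ell(x\mid X_n)\le d\,\mathrm e^{-u(x)}.$$

*Proof.* Let $V_j=\mathbb V_\ell(x^{(j)}\mid X_j')$. Both $\mathsf K_n$ and $\mathsf k_n(x)$ are Kronecker products, so $1-\mathbb V_\ell(x\mid X_n)=\prod_j(1-V_j)$. The variance therefore lies between $\max_jV_j$ and $\sum_jV_j$. Apply (3.1). ∎

For an equispaced grid on $[-1,1]^d$ with $m\ell^2\to\kappa$, the same product formula shows that the horizon is the boundary of the cube $[-R(\kappa),R(\kappa)]^d$.

**Corollary 3.7 (Condition number).** *Let $X_n\subset\mathbb R$ and $n\ge2$. Let $u_\ell^{(i)}$ be the function (2.3) for the design $X_n\setminus\{x_i\}$, and put $\mathcal E=\max_iu_\ell^{(i)}(x_i)$. Then*

$$\mathrm e^{\mathcal E}\le\operatorname{cond}(\mathsf K_n)\le \mathrm e\,n^3\,\mathrm e^{\mathcal E}.$$

*Proof.* The $i$th diagonal entry of $\mathsf K_n^{-1}$ is $1/\mathbb V_\ell(x_i\mid X_n\setminus\{x_i\})$. The largest eigenvalue of a positive-definite matrix lies between its largest diagonal entry and its trace. Apply this fact to $\mathsf K_n$ and $\mathsf K_n^{-1}$, and use (3.1) with $n-1$ points. ∎

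## 4 Distance and dimension matter

### 4.1 An explicit bound with an optimal constant

Let $r_1\le\dots\le r_n$ be the distances from $x$ to the input points. Define

$$\Pi_\ell(x)=\min_{0\le j\le n}\ \prod_{i=1}^j\frac{\mathrm e\,r_i^2}{j\ell^2},$$

where the empty product is one.

**Theorem 4.1 (Distance bound for $d\ge1$).** *Let $X_n\subset\mathbb R^d$ be any design and let $x\in\mathbb R^d$.*

1. *For every $\lambda>\sqrt{2\pi}\,\ell$,*
$$\mathbb V_\ell(x\mid X_n)\ge\Big(1-\frac{2\pi\ell^2}{\lambda^2}\Big)^d\,\Pi_\lambda(x).$$
2. *If $d=1$, then $\mathbb V_\ell(x\mid X_n)\le\Pi_\ell(x)$.*
3. *The constant $\sqrt{2\pi}$ is optimal in every dimension. If $\lambda<\sqrt{2\pi}\,\ell$ and $x_j=(\lambda\sqrt j,0,\dots,0)$, then $\Pi_\lambda(0)=1$ for all $n$, while $\mathbb V_\ell(0\mid X_n)\to0$.*

*Proof.* See Section 6.3. ∎

Put $\Lambda=\min_jr_j/\sqrt j$ and suppose that $x\notin X_n$. Since $j!\ge(j/\mathrm e)^j$, we have $\Pi_\Lambda(x)=1$. Hence

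$$\mathbb V_\ell(x\mid X_n)\ge\Big(1-\frac{2\pi\ell^2}{\Lambda^2}\Big)^d\qquad\text{if }\Lambda>\sqrt{2\pi}\,\ell.\tag{4.1}$$

If $d=1$, using the index that attains $\Lambda$ in part 2 gives $\mathbb V_\ell(x\mid X_n)\le \mathrm e\Lambda^2/\ell^2$. On the line the variance is therefore close to one when $\Lambda\gg\ell$ and close to zero when $\Lambda\ll\ell$, whatever the design.

Say that a sequence of lengthscales $(\ell_n)$ has the *no-empty-ball property* if, for every sequence of distinct points $x_1,x_2,\ldots$ and every $x$ outside its closure, $\mathbb V_{\ell_n}(x\mid X_n)$ does not tend to zero.

**Corollary 4.2.** *In every dimension, $(\ell_n)$ has the no-empty-ball property if and only if $\liminf_nn\ell_n^2=0$.*

*Proof.* If all points are at distance at least $\delta$ from $x$, then $\Lambda\ge\delta/\sqrt n$. By (4.1), the variance tends to one along any subsequence on which $n\ell_n^2\to0$.

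Conversely, suppose that $\liminf_nn\ell_n^2>4\mathrm e\delta^2$ for some $\delta>0$. Place the points on a line through $x$ at distances in $[\delta,2\delta]$. Part 2 of Theorem 4.1 bounds the variance by $(4\mathrm e\delta^2/(n\ell_n^2))^n$, which tends to zero. ∎

### 4.2 The obstacle problem in higher dimensions

A function on $\mathbb C^d$ is *plurisubharmonic* if it is upper semicontinuous and its restriction to each complex line is subharmonic or identically $-\infty$. Call such a function $v$ *$\ell$-admissible* if $v(z)\le\|z\|^2/\ell^2$ everywhere and $v(z)\le\log\|z-x_i\|^2+O(1)$ near each input point. Define

$$u_\ell(x)=\|x\|^2/\ell^2-\sup\{v(x):v\text{ is }\ell\text{-admissible}\}.\tag{4.2}$$

**Theorem 4.3 (Obstacle bound for $d\ge1$).** *For $d=1$, definition (4.2) agrees with (2.3). For every design $X_n\subset\mathbb R^d$, every $x\in\mathbb R^d$ and every $\lambda>\sqrt d\,\ell$,*

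$$\Big(1-\frac{d\ell^2}{\lambda^2}\Big)^d\mathrm e^{-d\,u_\lambda(x)}\le\mathbb V_\ell(x\mid X_n)\le \mathrm e^{-u_\ell(x)}.\tag{4.3}$$

*The factor $d$ multiplying $u_\lambda$ is optimal: if $0<d'<d$, there are a design and a point $x$ such that $\mathbb V_\ell(x\mid X_n)\,\mathrm e^{d'u_{c\ell}(x)}\to0$ as $\ell\to\infty$, for every $c>0$.*

*Proof.* See Section 6.3. ∎

## 5 What about lengthscale estimation?

Remark 3.3 of Karvonen and Oates (2026) asserts that a lengthscale giving a polynomial, or otherwise sub-factorial, rate of decay near the data gives the same rate on the whole domain. Their theorems are unaffected by our results, and the upper bound in their example is correct. That example has $n\ell_n^2\to2\mathrm e(b-a)^2$, which is large enough for the variance to vanish throughout $[a,b]$. The general assertion is false, as Corollary 3.5 shows.

It also fails at polynomial rates. Take equispaced points on $[-1,1]$ with spacing $h=2/(n-1)$, fix $s>0$, and let $\ell_n=\mathrm eh\sqrt{2s\log n}$. For $x\in[-1,1]$ we have $r_i\le ih$. Choosing $j=\lfloor2s\log n\rfloor$ in part 2 of Theorem 4.1 gives, for large $n$,

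$$\sup_{x\in[-1,1]}\mathbb V_{\ell_n}(x\mid X_n)\le\Big(\frac{\mathrm ejh^2}{\ell_n^2}\Big)^j\le \mathrm e\,n^{-2s}.$$

At any fixed $x\notin[-1,1]$, however, (4.1) gives $\mathbb V_{\ell_n}(x\mid X_n)\ge1-O(n^{-1}\log n)$.

Because Theorems 3.1 and 4.1 hold for all lengthscales simultaneously, they apply to any data-driven choice. We make no claim about which regime a particular estimator selects.

## 6 Proofs

### 6.1 Fock spaces

The Fock space $\mathcal F_\ell$ consists of the entire functions on $\mathbb C^d$ with

$$\|f\|_\ell^2=\frac1{(\pi\ell^2)^d}\int_{\mathbb C^d}|f(z)|^2\mathrm e^{-\|z\|^2/\ell^2}\,\mathrm dz<\infty,$$

where $\mathrm dz$ is Lebesgue measure. Its reproducing kernel is $\exp(z\cdot\bar w/\ell^2)$, so

$$|f(z)|^2\le\|f\|_\ell^2\,\mathrm e^{\|z\|^2/\ell^2}.\tag{6.1}$$

For real $x$ let $g_x(z)=\exp(z\cdot x/\ell^2-\|x\|^2/(2\ell^2))$. The inner product of $g_x$ and $g_y$ is $k(x,y)$. The variance is therefore the squared distance from $g_x$ to the span of $g_{x_1},\dots,g_{x_n}$. By duality,

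$$\mathbb V_\ell(x\mid X_n)=\sup\big\{|f(x)|^2\mathrm e^{-\|x\|^2/\ell^2}:\ \|f\|_\ell\le1,\ f|_{X_n}=0\big\}.\tag{6.2}$$

All our inequalities are invariant under translations and are trivial when $x\in X_n$. In proving them we assume that $x=0\notin X_n$.

**Lemma 6.1.** *Let $\theta$ and $\chi$ be plurisubharmonic on $\mathbb C^d$. Suppose that $\theta(0)>-\infty$, that $\chi$ is continuous and radial, and that $\mathrm e^{-\chi}$ is integrable. Then there is an entire function $h$ with $h(0)=1$ and*

$$\int|h|^2\mathrm e^{-\theta-\chi}\,\mathrm dz\le \mathrm e^{-\theta(0)}\int \mathrm e^{-\chi}\,\mathrm dz.$$

*Proof.* We use Theorem 1.1 of Berndtsson (2006): if $\Phi$ is plurisubharmonic on $\mathbb C\times\mathbb C^d$ and

$$B(\tau)=\sup\Big\{|h(0)|^2:\ h\text{ entire},\ \int|h(z)|^2\mathrm e^{-\Phi(\tau,z)}\,\mathrm dz\le1\Big\},$$

then $\log B$ is subharmonic or identically $-\infty$.

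Take $\Phi(\tau,z)=\theta(\tau z)+\chi(z)$. Constant functions give $B(0)\ge \mathrm e^{\theta(0)}/\int \mathrm e^{-\chi}$. A rotation of $z$ shows that $B(\tau)=B(1)$ when $|\tau|=1$. The sub-mean value inequality then gives $B(1)\ge B(0)$. The supremum defining $B(1)$ is the squared norm of a bounded functional on a Hilbert space, so it is attained. ∎

### 6.2 Proofs for Section 3

**Proof of Theorem 3.1.** By scaling we may take $\ell=1$. Let $P(z)=\prod_i(z-x_i)$. For $\lambda>0$ define

$$\theta_\lambda(z)=\frac1{\lambda^2}\bigg(|z|^2-\frac1\pi\int_{\Omega_\lambda}\log|z-w|^2\,\mathrm dA(w)\bigg).$$

This function is continuously differentiable, and $\Delta\theta_\lambda=4\lambda^{-2}(1-\mathbf 1_{\Omega_\lambda})$ in the sense of distributions. It is thus subharmonic on $\mathbb C$ and harmonic on $\Omega_\lambda$. By (2.1), away from $X_n$,

$$\theta_\lambda(z)=|z|^2/\lambda^2-\log|P(z)|^2-u_\lambda(z).\tag{6.3}$$

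*The upper bound.* Let $f\ne0$ vanish on $X_n$ and have $\|f\|_1\le1$. The function $\log|f/P|^2-\theta_1$ is upper semicontinuous on $\mathbb C$ and subharmonic on $\Omega_1$. Outside $\Omega_1$ it equals $\log|f|^2-|z|^2$, which is non-positive by (6.1). By the maximum principle it is non-positive everywhere. At the origin this reads $|f(0)|^2\le \mathrm e^{-u_1(0)}$, and (6.2) gives the upper bound.

*The lower bound.* Let $\lambda>1$. Apply Lemma 6.1 with $\theta=\theta_\lambda$ and $\chi(z)=(1-\lambda^{-2})|z|^2$, and put $f=Ph$. By (6.3) and $u_\lambda\ge0$ we have $|f|^2\mathrm e^{-|z|^2}\le|h|^2\mathrm e^{-\theta_\lambda-\chi}$. Therefore

$$\|f\|_1^2\le\frac{\mathrm e^{-\theta_\lambda(0)}}{1-\lambda^{-2}}=\frac{|f(0)|^2\,\mathrm e^{u_\lambda(0)}}{1-\lambda^{-2}}.$$

Since $f$ vanishes on $X_n$, (6.2) yields

$$\mathbb V_1(0\mid X_n)\ge(1-\lambda^{-2})\,\mathrm e^{-u_\lambda(0)}.\tag{6.4}$$

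It remains to compare $u_\lambda$ with $u_1$. Their logarithmic singularities cancel, so $D=u_\lambda-u_1$ extends to a continuously differentiable function with compact support. The open set $G=\{D>0\}$ lies in $\Omega_\lambda$. Hence $A(G)\le\pi n\lambda^2$, and on $G$

$$-\Delta D=4\cdot\mathbf 1_{\Omega_1}-4\lambda^{-2}\le4(1-\lambda^{-2}).$$

The comparison theorem of Talenti (1976) implies that, if $G$ is a bounded open planar set, $D\in H_0^1(G)$ and $-\Delta D\le4c$ on $G$ for a constant $c>0$, then $D\le cA(G)/\pi$. Consequently

$$u_\lambda(0)\le u_1(0)+n(\lambda^2-1).$$

Choosing $\lambda^2=1+1/n$ in (6.4) gives the lower bound in (3.1).

*The exterior bound.* Suppose that the disc $|z|<\rho$ does not meet $\Omega_1$. Let

$$\chi(z)=\begin{cases}|z|^2,&|z|\le\rho,\\ \rho^2+\rho^2\log(|z|^2/\rho^2),&|z|>\rho.\end{cases}$$

Then $\Delta\chi=4\cdot\mathbf 1_{\{|z|<\rho\}}$, so $\theta=\theta_1-\chi$ is subharmonic. Since $u_1(0)=0$, we have $\mathrm e^{-\theta(0)}=|P(0)|^2$. Apply Lemma 6.1 and put $f=Ph$ as before. We obtain

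$$\frac1{\mathbb V_1(0\mid X_n)}\le\frac1\pi\int \mathrm e^{-\chi}\,\mathrm dA=1-\mathrm e^{-\rho^2}+\frac{\rho^2\mathrm e^{-\rho^2}}{\rho^2-1}=1+\frac{\mathrm e^{-\rho^2}}{\rho^2-1},$$

which implies (3.2). ∎

Theorem 3.3 needs two standard properties of the obstacle problem, which we prove for completeness. Call a measurable $\varrho:\mathbb C\to[0,1]$ a *filling* of $\mu$ if it has compact support, has integral $\pi|\mu|$, and

$$W_\varrho(z)=\frac1\pi\int\varrho(w)\log|z-w|^2\,\mathrm dA(w)-\int\log|z-w|^2\,\mathrm d\mu(w)\ge0\quad\text{for all }z.$$

**Lemma 6.2.** *If $\varrho_1$ and $\varrho_2$ are fillings of $\mu$ and $\varrho_1=1$ almost everywhere on $\{W_{\varrho_1}>0\}$, then $W_{\varrho_1}\le W_{\varrho_2}$.*

*Proof.* We have $W_{\varrho_1}=W_{\varrho_2}+D$, where $D$ is the potential of $\varrho_1-\varrho_2$. It is continuous and tends to zero at infinity. On $\{D>0\}$ we have $W_{\varrho_1}>0$, so $\Delta D=4(1-\varrho_2)\ge0$ there. The maximum principle gives $D\le0$. ∎

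**Lemma 6.3.** *Let $\mu_n\to\mu\ne0$ weakly, with all supports in a compact set $E\subset\mathbb R$. Then $U_{\mu_n}\to U_\mu$ locally uniformly on $\mathbb C\setminus E$, and $\liminf_nU_{\mu_n}(z_n)\ge U_\mu(z)$ whenever $z_n\to z\in\mathbb C$.*

*Proof.* Let $M_n=|\mu_n|$. Average the indicators of the discs $|w-y|^2<M_n$ over $y$ with respect to $\mu_n/M_n$. By (2.2) this gives a filling of $\mu_n$ whose function $W$ vanishes at distance at least $\sqrt{M_n}$ from $E$. By Lemma 6.2, all droplets $\Omega_{\mu_n}$ lie in a fixed disc.

It suffices to prove the claims along any subsequence on which $\mathbf 1_{\Omega_{\mu_n}}$ converges weakly in $L^2$, say to $\varrho$. The map $z\mapsto\log|z-\cdot|$ is continuous into $L^2$ of the fixed disc, so the area terms in (2.1) converge locally uniformly on $\mathbb C$. Hence $U_{\mu_n}\to W_\varrho$ locally uniformly off $E$. Truncating the logarithm in the other term shows that $\liminf_nU_{\mu_n}(z_n)\ge W_\varrho(z)$ whenever $z_n\to z$.

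The function $W_\varrho$ is non-negative off the null set $E$. It is the sum of a continuous and a superharmonic function, so it is non-negative everywhere. Thus $\varrho$ is a filling of $\mu$. If $z\notin E$ and $W_\varrho(z)>0$, then a fixed neighbourhood of $z$ lies in $\Omega_{\mu_n}$ for all large $n$. Therefore $\varrho=1$ almost everywhere on $\{W_\varrho>0\}$. Lemma 6.2, applied in both directions, gives $W_\varrho=U_\mu$. ∎

**Proof of Theorem 3.3.** Let $\mu_n=\ell_n^2\sum_{y\in X_n}\delta_y$. Since $n\ell_n^2\to|\mu|$, we have $\ell_n^2\log(\mathrm e(n+1))\to0$. Part 1 now follows from (3.1) and Lemma 6.3. The same lemma and compactness give $\liminf_n\inf_KU_{\mu_n}>0$, which proves part 2.

For part 3, choose $r>0$ so that the closed disc of radius $2r$ about $x$ misses $E\cup\overline{\Omega_\mu}$. On this disc $U_{\mu_n}\to0$ uniformly. Suppose that $z\in\Omega_{\mu_n}$ and $|z-x|<r$. The function $w\mapsto U_{\mu_n}(w)-|w-z|^2$ is harmonic on $\Omega_{\mu_n}\cap\{|w-z|<r\}$, positive at $z$, and non-positive on $\partial\Omega_{\mu_n}$. It is therefore positive somewhere on the circle $|w-z|=r$, where $U_{\mu_n}>r^2$. This is impossible for large $n$. Hence $\operatorname{dist}(x,\Omega_{\mu_n})\ge r$ eventually, and (3.2) applies with $\rho=r/\ell_n$. ∎

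**Proof of Corollary 3.5.** The limit $\mu$ has density $\kappa/2$ on $[-1,1]$. We verify (3.3) by the Schwarz function method (Davis, 1974). Put $q^2=\tanh(1/\kappa)$ with $q>0$. The map $z\mapsto\tanh(z/\kappa)$ takes the strip $|\operatorname{Im}z|<\pi\kappa/4$ conformally onto the unit disc. The identity

$$|\tanh(a+\mathrm ib)|^2=\frac{\cosh2a-\cos2b}{\cosh2a+\cos2b}$$

shows that the set $\Omega$ in (3.3) is the preimage of the disc of radius $q$. It has an analytic Jordan boundary, and it contains $[-1,1]$ because $q^2<q$.

On the strip with $[-1,1]$ removed, define

$$S(z)=\kappa\operatorname{artanh}\frac{q^2}{\tanh(z/\kappa)}=\frac\kappa2\log\frac{\sinh((z+1)/\kappa)}{\sinh((z-1)/\kappa)},$$

with the branch that is real for $z>1$. The first expression gives $S(z)=\bar z$ on $\partial\Omega$. The second gives $S=C+H$, where

$$C(z)=\int\frac{\mathrm d\mu(w)}{z-w}=\frac\kappa2\log\frac{z+1}{z-1}$$

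and $H$ is holomorphic on the whole strip and real on $\mathbb R$.

Let $U$ be the continuous function given by (2.1) with $\Omega$ in place of $\Omega_\mu$. By the Cauchy–Pompeiu formula, for $z\notin\partial\Omega\cup[-1,1]$,

$$\partial_zU(z)=\bar z\,\mathbf 1_\Omega(z)-\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{C(w)+H(w)}{w-z}\,\mathrm dw-C(z).$$

The normalised contour integral equals $H(z)$ inside $\Omega$ and $-C(z)$ outside. Hence $\partial_zU=\bar z-S(z)$ inside and $\partial_zU=0$ outside. So $U$ is constant outside $\Omega$. At infinity $U$ is a multiple of $\log|z|$ plus $o(1)$, so the constant is zero.

On the upper half of $\Omega$, the derivative $\partial_yU=2\operatorname{Im}(z+S(z))$ is bounded and harmonic. Its boundary values are $-\pi\kappa$ on $(-1,1)$ and zero elsewhere, apart from the two points $\pm1$. It is therefore negative. Integrating downwards from $\partial\Omega$ and using symmetry gives $U>0$ on $\Omega$. By Proposition 2.1, $\Omega=\Omega_\mu$.

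Finally, $\Omega\cap\mathbb R=(-R(\kappa),R(\kappa))$, and $U(x)=2\int_{|x|}^{R(\kappa)}(S(y)-y)\,\mathrm dy$ for $1<|x|<R(\kappa)$. The claims follow from Theorem 3.3. ∎

### 6.3 Proofs for Section 4

**Proof of Theorem 4.1.** Label the points so that $r_i=\|x_i\|$, and write $\log_+=\max(\log,0)$. We have $\sum_i\log_+(R^2/r_i^2)=\max_j\sum_{i\le j}\log(R^2/r_i^2)$. Optimising over $R$ for each $j$ gives

$$N_\lambda:=-\log\Pi_\lambda(0)=\sup_{R>0}\bigg\{\sum_{i=1}^n\log_+\frac{R^2}{r_i^2}-\frac{R^2}{\lambda^2}\bigg\}\ge0.\tag{6.5}$$

*Part 2.* If $f$ vanishes on $X_n$ and $\|f\|_\ell\le1$, then Jensen's formula and (6.1) give

$$\log|f(0)|^2+\sum_i\log_+(R^2/r_i^2)\le R^2/\ell^2\quad\text{for every }R>0.$$

The claim follows from (6.2) and (6.5).

*Part 3.* The points lie on a line through the origin, so we may take $d=1$. The equality $\Pi_\lambda(0)=1$ follows from $j!\ge(j/\mathrm e)^j$. Carlson's theorem states that a function holomorphic on $\operatorname{Re}w\ge0$, bounded by $C\mathrm e^{c|w|}$ with $c<\pi$, and vanishing at the non-negative integers is zero (Titchmarsh, 1939, Section 5.81). If $f\in\mathcal F_\ell$ vanishes at every $\lambda\sqrt j$, then by (6.1) this theorem applies to $f(\lambda\sqrt{w+1})$ with $c=\lambda^2/(2\ell^2)$. Hence $f=0$. The functions $g_{x_j}$ therefore span a dense subspace, and the variance tends to zero.

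*Part 1.* Put $a_i=x_i/r_i$. We prove an inequality for analytic discs and then convert it into a weight for Lemma 6.1.

*Step 1: Counting functions.* Let $F$ be a holomorphic map from a neighbourhood of the closed unit disc to $\mathbb C^d$, with $F(0)=0$. Write $\langle\cdot\rangle$ for the average over the unit circle, and define

$$p_i(w)=\Big\langle\log\Big|1-\frac{F\cdot a_i}{w}\Big|\Big\rangle,\qquad w\in\mathbb C\setminus\{0\}.$$

This function is subharmonic. By Jensen's formula it is the sum of $\log(1/|\zeta|)$ over the solutions of $F(\zeta)\cdot a_i=w$ in the unit disc, counted with multiplicity. It is therefore non-negative, continuous, and zero for large $|w|$. Its mean over the circle $|w|=r$ is

$$\langle\log_+(|F\cdot a_i|/r)\rangle\le\langle\log_+(\|F\|/r)\rangle.\tag{6.6}$$

Let $M(r)=\max_i\max_{|w|=r}p_i(w)$. By the three circles theorem, $M$ is convex in $\log r$. It vanishes for large $r$ and is at most $\log(1+\max_{|\zeta|=1}\|F(\zeta)\|/r)$, so its slope in $\log r$ lies in $[-1,0]$. Its second derivative thus defines a positive measure $\nu$ on $(0,\infty)$ of mass at most one such that

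$$M(r)=\int\log_+(R/r)\,\mathrm d\nu(R)\qquad\text{and}\qquad\int R^2\,\mathrm d\nu(R)=4\int_0^\infty M(r)\,r\,\mathrm dr.\tag{6.7}$$

*Step 2: The constant $2\pi$.* We claim that

$$\int R^2\,\mathrm d\nu(R)\le2\pi\langle\|F\|^2\rangle.\tag{6.8}$$

Theorem A of Baernstein (1974) states that, for $p$ continuous and subharmonic on $\mathbb C\setminus\{0\}$, the function

$$p^*(s,\vartheta)=\sup\Big\{\int_Ip(\mathrm e^{s+\mathrm i\alpha})\,\mathrm d\alpha:\ I\subset[-\pi,\pi]\text{ has measure }2\vartheta\Big\}$$

is continuous on $\mathbb R\times[0,\pi]$ and subharmonic in the interior. The same then holds for $T=\max_ip_i^*$. By (6.6),

$$0\le T(s,\vartheta)\le2\pi\langle\log_+(\|F\|\mathrm e^{-s})\rangle .$$

Hence $J(\vartheta)=\int_{\mathbb R}T(s,\vartheta)\mathrm e^{2s}\,\mathrm ds$ is continuous, $J(0)=0$, and $J\le\frac\pi2\langle\|F\|^2\rangle$.

Test $\Delta T\ge0$ against $\mathrm e^{2s}\eta(\vartheta)$, where $\eta\ge0$ is smooth with compact support in $(0,\pi)$. A cut-off in $s$ can be removed because $T$ vanishes for large $s$ and grows at most linearly as $s\to-\infty$. We obtain $J''+4J\ge0$ in the sense of distributions.

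The function $L(\vartheta)=J(\vartheta)-J(\pi/4)\sin2\vartheta$ satisfies the same inequality and vanishes at $0$ and $\pi/4$. If its maximum $\beta$ on $[0,\pi/4]$ were positive, then $L''\ge-4\beta$ would give $L\le2\beta(\pi/8)^2<\beta$, a contradiction. So $J(\vartheta)\le J(\pi/4)\sin2\vartheta$ on this interval. Since $T(s,\vartheta)/(2\vartheta)\to M(\mathrm e^s)$ as $\vartheta\to0$, Fatou's lemma yields

$$\int_0^\infty M(r)\,r\,\mathrm dr\le J(\pi/4)\le\frac\pi2\langle\|F\|^2\rangle .$$

Together with (6.7) this proves (6.8).

*Step 3: A plurisubharmonic minorant.* Choose $\varepsilon\in(0,1)$ so small that $\gamma=2\pi/((1-\varepsilon)^2\lambda^2)<\ell^{-2}$. Define the continuous function

$$\varphi(z)=\gamma\|z\|^2-2\sum_{i=1}^n\log\max\big\{|1-z\cdot a_i/r_i|,\ \varepsilon\big\}.$$

The $i$th logarithm is the mean of $\log|1-z\cdot a_i/w|$ over the circle $|w-r_i|=\varepsilon r_i$. On this circle $|w|\ge(1-\varepsilon)r_i$, and $M$ is non-increasing. By (6.7), (6.5) and (6.8),

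$$\begin{aligned}\langle\varphi\circ F\rangle&\ge\gamma\langle\|F\|^2\rangle-\int\sum_{i=1}^n\log_+\frac{R^2}{(1-\varepsilon)^2r_i^2}\,\mathrm d\nu(R)\\&\ge\gamma\langle\|F\|^2\rangle-N_\lambda-\frac{1}{(1-\varepsilon)^2\lambda^2}\int R^2\,\mathrm d\nu(R)\ \ge\ -N_\lambda.\end{aligned}$$

The theorem of Poletsky (1991) states that, for continuous $\varphi:\mathbb C^d\to\mathbb R$, the infimum $\theta(z)$ of $\langle\varphi\circ F\rangle$ over all maps $F$ holomorphic near the closed unit disc with $F(0)=z$ is plurisubharmonic or identically $-\infty$. Constant maps give $\theta\le\varphi$, and we have just shown that $\theta(0)\ge-N_\lambda$.

*Step 4: Conclusion.* Apply Lemma 6.1 with this $\theta$ and $\chi(z)=(\ell^{-2}-\gamma)\|z\|^2$. The function $f(z)=h(z)\prod_i(1-z\cdot a_i/r_i)$ vanishes on $X_n$ and has $f(0)=1$. Moreover,

$$|f|^2\mathrm e^{-\|z\|^2/\ell^2}\le|h|^2\mathrm e^{-\varphi-\chi}\le|h|^2\mathrm e^{-\theta-\chi},$$

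so $\|f\|_\ell^2\le(1-\gamma\ell^2)^{-d}\mathrm e^{N_\lambda}$. Use (6.2) and let $\varepsilon\to0$. ∎

**Proof of Theorem 4.3.** Let $d=1$. By (6.3), the function $\theta_\ell+\log|P|^2$ is $\ell$-admissible. If $v\not\equiv-\infty$ is $\ell$-admissible, then $v-\log|P|^2$ is bounded above near $X_n$ and so extends to a subharmonic function. The maximum principle argument in the proof of Theorem 3.1 gives $v-\log|P|^2\le\theta_\ell$. Thus (4.2) agrees with (2.3).

Now let $d\ge1$. For $f$ as in (6.2), the function $\log|f|^2$ is $\ell$-admissible by (6.1). This proves the upper bound in (4.3).

For the lower bound, let $v$ be $\lambda$-admissible with $v(0)>-\infty$. Apply Lemma 6.1 with $\theta=d\cdot v$ and $\chi(z)=(\ell^{-2}-d\lambda^{-2})\|z\|^2$. Near $x_i$ the weight $\mathrm e^{-\theta}$ is at least a positive multiple of $\|z-x_i\|^{-2d}$, which is not locally integrable. Hence $h(x_i)=0$. Since $\theta+\chi\le\|z\|^2/\ell^2$,

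$$\|h\|_\ell^2\le(1-d\ell^2/\lambda^2)^{-d}\,\mathrm e^{-d\,v(0)}.$$

Use (6.2) and take the supremum over $v$.

It remains to prove optimality. Take $s>d$ real affine hyperplanes $\{L_j=0\}$ in general position. Let $X_n$ consist of the $n=\binom sd$ points that lie on $d$ of them, and let $x$ lie on none. For a sufficiently large constant $C$, the function

$$v=\frac1d\sum_{j=1}^s\log|L_j|^2-\frac{2s}d\log\lambda-C$$

is $\lambda$-admissible for all $\lambda\ge1$. Therefore $u_\lambda(x)\le(2s/d)\log\lambda+O(1)$.

This design is unisolvent for polynomials of degree at most $s-d$ (Chung and Yao, 1977). Indeed, that space has dimension $n$, and the product of the $s-d$ forms that do not vanish at a given input point vanishes at all the others.

Let $\ell\ge1$ and let $f=\sum_\alpha c_\alpha z^\alpha$ be as in (6.2), so that $\sum_\alpha\ell^{2|\alpha|}\alpha!\,|c_\alpha|^2\le1$. By the Cauchy–Schwarz inequality, the terms of degree greater than $s-d$ sum to $O(\ell^{-(s-d+1)})$ on $X_n\cup\{x\}$, uniformly in $f$. Because $f$ vanishes on $X_n$, the remaining Taylor polynomial obeys the same bound on $X_n$, and by unisolvency also at $x$. Thus $\mathbb V_\ell(x\mid X_n)=O(\ell^{-2(s-d+1)})$, and

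$$\mathbb V_\ell(x\mid X_n)\,\mathrm e^{d'u_{c\ell}(x)}=O\big(\ell^{\,2sd'/d-2(s-d+1)}\big).$$

For $d'<d$ the exponent is negative once $s$ is large enough. ∎
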